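\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\SL}{\mathcal S(\mathcal H)}
\newcommand{\HA}{\mathrm H}
\newcommand{\lone}{\ell_+^1(\mathbb N)}
\newcommand{\pinf}{+\infty}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
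\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\inte}{int}

\title{An exact condition on the metrics in variable metric\\
iterations of averaged operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete Hardy inequality linking the metrics to the relaxation
parameters is shown to be sufficient and, up to a rescaling of the
metrics, necessary for the convergence theorem on inexact overrelaxed
variable metric iterations of averaged operators, in every real Hilbert
space. An application to forward-backward splitting is given.
\end{abstract}

\section{Introduction}

Many splitting methods are instances of the relaxed iteration
\begin{equation}
\label{e:intro}
x_{n+1}=x_n+\lambda_n(T_{1,n}\cdots T_{m,n}x_n-x_n),
\end{equation}
in which the operators $T_{i,n}$ are averaged \cite{BC,C04,CY}.
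Glaudin \cite[Theorem~1]{G} analyzed an inexact version of
\eqref{e:intro} in which the operators used at step $n$ are averaged
for the metric induced by $U_n^{-1}$. The self-adjoint operators
$U_n$ are uniformly bounded and uniformly positive, and they satisfy
\begin{equation}
\label{e:old}
(\forall n\in\NN)\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n,
\quad\text{where}\quad\eta_n\geq0\quad\text{and}\quad
\sum_{n\in\NN}\eta_n<\pinf.
\end{equation}
This is the hypothesis of \cite{CV13,CV14,Vu}. Variants of it are used
for line search methods \cite{Salzo}, Bregman distances \cite{BuC}, and
degenerate metrics \cite{LMN}, and the learned metrics of the recent
paper \cite{SO} are designed so as to satisfy it.

Our aim is to find exactly which metrics can be used in Glaudin's
theorem. Let $\phi_n$ be an averagedness constant of
$T_{1,n}\cdots T_{m,n}$. We replace \eqref{e:old} by the requirement
that, for some $\kappa\in\left[0,1\right[$, some summable
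$(\eta_n)_{n\in\NN}$, and all finitely supported sequences of vectors
$(u_n)_{n\in\NN}$,
\begin{equation}
\label{e:new}
\sum_{n\in\NN}\scal{(U_{n+1}^{-1}-U_n^{-1})u_{n+1}}{u_{n+1}}
\leq\kappa\sum_{n\in\NN}\Big(\frac{1}{\lambda_n\phi_n}-1\Big)
\|u_{n+1}-u_n\|^2_{U_n^{-1}}+\sum_{n\in\NN}\eta_n\|u_n\|^2.
\end{equation}
This is an inequality of Hardy type, and \eqref{e:old} is the case
$\kappa=0$. We prove that all the conclusions of \cite[Theorem~1]{G}
hold under \eqref{e:new}. We then prove the converse, which is the
harder part: if these conclusions hold for given
$(U_n,\lambda_n,\phi_n)_{n\in\NN}$ and all operators, or merely all
linear ones, then \eqref{e:new} holds after the $U_n$ are multiplied by
suitable scalars. Such a rescaling does not affect averagedness. Thus,
for uniformly bounded and uniformly positive metrics, no further
weakening is possible. In infinite dimension, \eqref{e:new} allows for
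metrics that violate \eqref{e:old} by a fixed amount at every step, and
it determines the critical relaxation parameter.

Section~\ref{s:2} contains the notation and some preliminary facts.
Convergence under \eqref{e:new} is proved in Section~\ref{s:3} and the
converse in Section~\ref{s:4}. Section~\ref{s:5} deals with the
forward-backward algorithm.

\section{Notation and background}
\label{s:2}

In what follows, $\HH\neq\{0\}$ is a real Hilbert space and $\SL$ is the
space of bounded self-adjoint operators on $\HH$, with the Loewner order
$\succcurlyeq$. If $W\in\SL$ and $W\succcurlyeq a\Id$ for some $a>0$,
then $(\HH,W)$ stands for $\HH$ with the norm
$\|x\|_W=\sqrt{\scal{Wx}{x}}$. We write $d_S$ for the distance to a set
$S$, $\lone$ for the set of summable nonnegative sequences, and
$t^-=\max\{-t,0\}$. A \emph{metric sequence} with bounds $0<a\leq b$ is
a sequence $(W_n)_{n\in\NN}$ in $\SL$ such that
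$b\Id\succcurlyeq W_n\succcurlyeq a\Id$ for every $n$. In this case
$(W_n^{-1})_{n\in\NN}$ is also a metric sequence. A \emph{scaling} is a
real sequence $(s_n)_{n\in\NN}$ with $0<\inf s_n\leq\sup s_n<\pinf$.

Given $\alpha\in\zeroun$, an operator $T\colon\HH\to\HH$ is
\emph{$\alpha$-averaged} on $(\HH,W)$ if $T=(1-\alpha)\Id+\alpha R$,
where $R$ is nonexpansive on $(\HH,W)$. By \cite[Proposition~4.35]{BC},
this means that, for all $x$ and $y$ in $\HH$,
\begin{equation}
\label{e:av}
\|Tx-Ty\|_W^2\leq\|x-y\|_W^2-
\frac{1-\alpha}{\alpha}\|(\Id-T)x-(\Id-T)y\|_W^2.
\end{equation}

\begin{lemma}[{\cite[Lemma~5.31]{BC}}]
\label{l:seq}
Let $(\alpha_n)_{n\in\NN}$ and $(\beta_n)_{n\in\NN}$ be nonnegative and
suppose that $\alpha_{n+1}\leq(1+\eta_n)\alpha_n-\beta_n+\varepsilon_n$
for every $n$, where $(\eta_n)_{n\in\NN}$ and
$(\varepsilon_n)_{n\in\NN}$ lie in $\lone$. Then $(\alpha_n)_{n\in\NN}$
converges and $\sum_{n\in\NN}\beta_n<\pinf$.
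\end{lemma}

For the rest of this section, $(W_n)_{n\in\NN}$ is a metric sequence
with bounds $a$ and $b$, and $c=(c_n)_{n\in\NN}$ is a nonnegative
sequence.

\begin{definition}
The sequence $(W_n)_{n\in\NN}$ \emph{satisfies} $\HA(c)$ if there exists
$(\eta_n)_{n\in\NN}\in\lone$ such that, for every finitely supported
sequence $(u_n)_{n\in\NN}$ in $\HH$,
\begin{equation}
\label{e:H}
\sum_{n\in\NN}\scal{(W_{n+1}-W_n)u_{n+1}}{u_{n+1}}
\leq\sum_{n\in\NN}c_n\|u_{n+1}-u_n\|_{W_n}^2
+\sum_{n\in\NN}\eta_n\|u_n\|^2.
\end{equation}
\end{definition}

Define
\begin{equation}
q_n^c(x,y)=\|x\|_{W_n}^2-\|y\|_{W_n}^2-c_n\|y-x\|_{W_n}^2.
\end{equation}
Up to a change in $\eta_0$, \eqref{e:H} is the same as
\begin{equation}
\label{e:Hq}
\sum_{n\in\NN}q_n^c(u_n,u_{n+1})\leq\sum_{n\in\NN}\eta_n\|u_n\|^2.
\end{equation}
If $c_n>0$ and $V\in\SL$, Young's inequality gives
\begin{align}
q_n^c(x,y)+\scal{Vy}{y}-\scal{Vx}{x}
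&=\scal{(V-W_n)(y-x)}{y+x}-c_n\|y-x\|_{W_n}^2\nonumber\\
&\leq\frac{\|V-W_n\|^2}{2ac_n}\big(\|x\|^2+\|y\|^2\big).
\label{e:young}
\end{align}
The next lemma turns $\HA(c)$ into an inequality that can be checked one
step at a time. Its proof uses the available storage of Willems
\cite{Willems}.

\begin{lemma}
\label{l:storage}
The sequence $(W_n)_{n\in\NN}$ satisfies $\HA(c)$ if and only if there
exist a metric sequence $(V_n)_{n\in\NN}$ and
$(\eta_n)_{n\in\NN}\in\lone$ such that, for every $n\in\NN$ and all $x$
and $y$ in $\HH$,
\begin{equation}
\label{e:S}
q_n^c(x,y)+\scal{V_{n+1}y}{y}-\scal{V_nx}{x}
\leq\eta_n\big(\|x\|^2+\|y\|^2\big).
\end{equation}
In this case, $V_n+2\eta_n\Id\succcurlyeq V_{n+1}$ for every $n$, and
$(V_n)_{n\in\NN}$ converges pointwise.
\end{lemma}

\begin{proof}
Summing \eqref{e:S} along a finitely supported sequence gives
\eqref{e:Hq}, with another summable sequence. For this implication
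$(V_n)_{n\in\NN}$ can be any sequence in $\SL$.

Conversely, assume \eqref{e:Hq}. It is enough to obtain \eqref{e:S} for
large $n$, since we can then take the remaining $V_n$ equal to $\Id$ and
enlarge finitely many $\eta_n$. Set $\theta_n=1/(1+c_n)$. If
$\sum_n\theta_n<\pinf$, then $1/c_n\leq2\theta_n$ for large $n$, and
\eqref{e:young} shows that $V_n\equiv\Id$ works. Suppose that
$\sum_n\theta_n=\pinf$ and set
\[
v_n(x)=\sup\sum_{j\geq n}\big(q_j^c(u_j,u_{j+1})-\eta_j\|u_j\|^2\big),
\]
where the supremum is over the finitely supported $(u_j)_{j\geq n}$ with
$u_n=x$. Extending such a sequence by $u_j=x$ for $j<n$ and using
\eqref{e:Hq}, we get $v_n(x)\leq\|x\|^2\sum_j\eta_j$. For a lower bound,
take $u_j=t_jx$, where $t_n=1$ and
$t_{j+1}=\max\{0,t_j-a\theta_j/(2b)\}$. This sequence is finitely
supported and $c_j(t_j-t_{j+1})\leq a/(2b)$. Hence
\[
q_j^c(u_j,u_{j+1})\geq
\Big(a(t_j^2-t_{j+1}^2)-\frac a2(t_j-t_{j+1})\Big)\|x\|^2,
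\]
and so $v_n(x)\geq(a/2-\sum_{j\geq n}\eta_j)\|x\|^2\geq a\|x\|^2/4$ for
large $n$.

The expression maximized in $v_n$ is a quadratic form in $u$, and
$(u,u')\mapsto(u+u',u-u')$ is a bijection from the pairs of sequences
starting at $(x,x')$ to those starting at $(x+x',x-x')$. Therefore $v_n$
satisfies the parallelogram identity. As it is bounded on bounded sets,
the Jordan--von Neumann argument yields $V_n\in\SL$ such that
$v_n(x)=\scal{V_nx}{x}$. The definition of $v_n$ gives
$v_n(x)\geq q_n^c(x,y)-\eta_n\|x\|^2+v_{n+1}(y)$, whence \eqref{e:S}.

Finally, \eqref{e:S} with $y=x$ reads
$V_n+2\eta_n\Id\succcurlyeq V_{n+1}$. The positive operators
$V_n+2\sum_{j\geq n}\eta_j\Id$ therefore decrease, and so they converge
pointwise.
\end{proof}

\begin{lemma}
\label{l:pert}
Suppose that $c_n>0$ for every $n\in\NN$.
\begin{enumerate}
\item
\label{l:perti}
Let $\widetilde c$ be a nonnegative sequence and set
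$J=\{n\in\NN\mid\widetilde c_n>c_n\}$. If $(W_n)_{n\in\NN}$ satisfies
$\HA(\widetilde c)$ and $\sum_{n\in J}1/c_n<\pinf$, then it satisfies
$\HA(c)$.
\item
\label{l:pertii}
If there exists $(V_n)_{n\in\NN}$ in $\SL$ such that
$\sum_n(\|V_{n+1}-V_n\|+\|W_n-V_n\|^2/c_n)<\pinf$, then
$(W_n)_{n\in\NN}$ satisfies $\HA(\kappa c)$ for every $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:perti}: Take $(V_n)_{n\in\NN}$ and $(\eta_n)_{n\in\NN}$ from
Lemma~\ref{l:storage} applied to $\widetilde c$. For $n\notin J$ we have
$q_n^c\leq q_n^{\widetilde c}$, so \eqref{e:S} holds for $c$. For
$n\in J$, \eqref{e:young} with $V=V_n$ shows that it holds with $\eta_n$
replaced by $2\eta_n+\|V_n-W_n\|^2/(2ac_n)$, which is summable over $J$.

\ref{l:pertii}: By \eqref{e:young}, \eqref{e:S} holds for $\kappa c$
with $\eta_n=\|V_{n+1}-V_n\|+\|V_n-W_n\|^2/(2a\kappa c_n)$. It remains
to sum over $n$.
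\end{proof}

\section{Main convergence result}
\label{s:3}

In the following theorem, the assumption on the metrics is
\eqref{e:new}.

\begin{theorem}
\label{t:1}
Let $(U_n)_{n\in\NN}$ be a metric sequence, let $m\geq1$ be an integer,
and let $x_0\in\HH$. For $i\in\{1,\ldots,m\}$ and $n\in\NN$, let
$e_{i,n}\in\HH$, let $\alpha_{i,n}\in\zeroun$, and let $T_{i,n}$ be
$\alpha_{i,n}$-averaged on $(\HH,U_n^{-1})$. Let $\phi_n\in\zeroun$ be
such that $T_n=T_{1,n}\cdots T_{m,n}$ is $\phi_n$-averaged on
$(\HH,U_n^{-1})$, let $\lambda_n\in\left]0,1/\phi_n\right[$, and set
\begin{equation}
\label{e:c}
c_n=\frac{1}{\lambda_n\phi_n}-1.
\end{equation}
Iterate
\begin{equation}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
y_n=T_{1,n}\big(T_{2,n}(\cdots(T_{m,n}x_n+e_{m,n})\cdots)+e_{2,n}\big)
+e_{1,n}\\
x_{n+1}=x_n+\lambda_n(y_n-x_n).
\end{array}
\right.
\end{array}
\end{equation}
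Suppose that $(U_n^{-1})_{n\in\NN}$ satisfies $\HA(\kappa c)$ for some
$\kappa\in\left[0,1\right[$, and that
\begin{equation}
\label{e:data}
S=\bigcap_{n\in\NN}\Fix T_n\neq\varnothing\quad\text{and}\quad
\sum_{i=1}^m\sum_{n\in\NN}\lambda_n\|e_{i,n}\|_{U_n^{-1}}<\pinf.
\end{equation}
Set $T_{i+,n}=T_{i+1,n}\cdots T_{m,n}$ for $i<m$, and $T_{m+,n}=\Id$.
Then $(x_n)_{n\in\NN}$ is bounded and has the following properties:
\begin{enumerate}
\item
\label{t:1i}
$\sum_{n\in\NN}\lambda_n(1/\phi_n-\lambda_n)
\|T_nx_n-x_n\|_{U_n^{-1}}^2<\pinf$.
\item
\label{t:1ii}
If there exists $\varepsilon\in\zeroun$ such that
$\lambda_n\leq\varepsilon+(1-\varepsilon)/\phi_n$ for every $n$, then,
for every $x\in S$ and every $i\in\{1,\ldots,m\}$,
\[
\sum_{n\in\NN}\frac{\lambda_n(1-\alpha_{i,n})}{\alpha_{i,n}}
\|(\Id-T_{i,n})T_{i+,n}x_n-(\Id-T_{i,n})T_{i+,n}x\|_{U_n^{-1}}^2<\pinf.
\]
\item
\label{t:1iii}
It converges weakly to a point of $S$ if and only if all its weak
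sequential cluster points lie in $S$. If $\inte S\neq\varnothing$, then
$\sum_{n\in\NN}\|x_{n+1}-x_n\|<\pinf$, and hence it converges strongly.
\item
\label{t:1iv}
It converges strongly to a point of $S$ if and only if
$\varliminf d_S(x_n)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $W_n=U_n^{-1}$, let $a$ and $b$ be bounds for $(W_n)_{n\in\NN}$, and
set $z_n=x_n+\lambda_n(T_nx_n-x_n)$. For $x\in S$, define
$\delta_n(x)=\|x_n-x\|_{W_n}^2-\|z_n-x\|_{W_n}^2$. Expanding the square
and using \eqref{e:av}, we find
\begin{align}
\delta_n(x)
&=\lambda_n\big(\|x_n-x\|_{W_n}^2-\|T_nx_n-x\|_{W_n}^2\big)
+\lambda_n(1-\lambda_n)\|T_nx_n-x_n\|_{W_n}^2\label{e:d1}\\
&\geq\lambda_n(1/\phi_n-\lambda_n)\|T_nx_n-x_n\|_{W_n}^2
=c_n\|z_n-x_n\|_{W_n}^2.\label{e:d2}
\end{align}
In particular, $q_n^{\kappa c}(x_n-x,z_n-x)\geq(1-\kappa)\delta_n(x)$
and $\|z_n-x\|^2\leq(b/a)\|x_n-x\|^2$. Lemma~\ref{l:storage} thus
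provides a metric sequence $(V_n)_{n\in\NN}$ with a pointwise limit $V$
and a sequence $(\nu_n)_{n\in\NN}\in\lone$, both independent of $x$,
such that
\begin{equation}
\label{e:f1}
\|z_n-x\|_{V_{n+1}}^2\leq(1+\nu_n)\|x_n-x\|_{V_n}^2
-(1-\kappa)\delta_n(x).
\end{equation}
Since the operators $T_{i,n}$ are nonexpansive on $(\HH,W_n)$, we have
$\|x_{n+1}-z_n\|_{W_n}\leq\lambda_n\sum_i\|e_{i,n}\|_{W_n}$. Hence
$\varepsilon_n=\|x_{n+1}-z_n\|_{V_{n+1}}$ is summable, and
\begin{equation}
\label{e:f2}
\|x_{n+1}-x\|_{V_{n+1}}\leq(1+\nu_n)\|x_n-x\|_{V_n}+\varepsilon_n.
\end{equation}
By Lemma~\ref{l:seq}, $(\|x_n-x\|_{V_n})_{n\in\NN}$ converges, so
$(x_n)_{n\in\NN}$ and $(z_n)_{n\in\NN}$ are bounded. Consequently
$\|x_{n+1}-x\|_{V_{n+1}}^2\leq\|z_n-x\|_{V_{n+1}}^2+O(\varepsilon_n)$,
and \eqref{e:f1} and Lemma~\ref{l:seq} give
\begin{equation}
\label{e:sum}
(\forall x\in S)\quad\sum_{n\in\NN}\delta_n(x)<\pinf.
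\end{equation}

\ref{t:1i}: Combine \eqref{e:d2} and \eqref{e:sum}.

\ref{t:1ii}: We argue as in \cite{CY,G}. The bound on $\lambda_n$ is
equivalent to $\lambda_n-1\leq(1/\varepsilon-1)(1/\phi_n-\lambda_n)$.
Hence \eqref{e:d1} and \eqref{e:d2} imply
\[
\lambda_n\big(\|x_n-x\|_{W_n}^2-\|T_nx_n-T_nx\|_{W_n}^2\big)
\leq\delta_n(x)/\varepsilon.
\]
Applying \eqref{e:av} to $T_{1,n},\ldots,T_{m,n}$ in turn shows that the
left-hand side dominates the $n$th term of the series in \ref{t:1ii}.
Now use \eqref{e:sum}.

\ref{t:1iii}: Necessity is clear. Let $x$ and $x'$ be weak sequential
cluster points that lie in $S$. Since
$\|x_n-x\|_{V_n}^2-\|x_n-x'\|_{V_n}^2$ converges and $V_n\to V$
pointwise, $\scal{x_n}{V(x-x')}$ converges. Thus
$\scal{x-x'}{V(x-x')}=0$ and $x=x'$. As $(x_n)_{n\in\NN}$ is bounded,
sufficiency follows. Next, suppose that $S$ contains the closed ball with
center $x$ and radius $r>0$. For $\|v\|\leq r$,
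\[
0\leq\delta_n(x+v)=\delta_n(x)+2\scal{W_n(z_n-x_n)}{v}.
\]
Hence $2ra\|z_n-x_n\|\leq\delta_n(x)$, and
$\sum_n\|x_{n+1}-x_n\|<\pinf$ by \eqref{e:sum}.

\ref{t:1iv}: By \eqref{e:f2}, there is a constant $C$ such that
$\|x_n-x\|\leq C(\|x_k-x\|+\sum_{j\geq k}\varepsilon_j)$ for all
$x\in S$ and $n\geq k$. Therefore
$\|x_n-x_k\|\leq(C+1)(d_S(x_k)+\sum_{j\geq k}\varepsilon_j)$. If
$\varliminf d_S(x_k)=0$, then $(x_n)_{n\in\NN}$ is a Cauchy sequence and
its limit lies in the closed set $S$. The converse is clear.
\end{proof}

\begin{remark}
Testing \eqref{e:H} on sequences with one nonzero term shows that
$\HA(0)$ means that $W_n+\eta_{n+1}\Id\succcurlyeq W_{n+1}$ for every
$n$. For the metric sequence $W_n=U_n^{-1}$, this is equivalent to
\eqref{e:old}. The case $\kappa=0$ of Theorem~\ref{t:1} therefore
contains \cite[Theorem~1]{G}. (The range of $\lambda_n$ is printed there
as $\left]0,\phi_n\right[$, but the proof is written for the larger
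range $\left]0,1/\phi_n\right[$.)
\end{remark}

\section{Necessity of the condition on the metrics}
\label{s:4}

Until Theorem~\ref{t:2}, $(W_n)_{n\in\NN}$ is a metric sequence with
bounds $a$ and $b$, $c$ is a sequence in $\RPP$, and
$\theta_n=1/(1+c_n)$. The identity
\begin{equation}
\label{e:ball}
\theta_nq_n^c(x,y)=\theta_n^2\|x\|_{W_n}^2-\|y-(1-\theta_n)x\|_{W_n}^2
\end{equation}
shows that $D_n(x)=\{y\in\HH\mid q_n^c(x,y)\geq0\}$ is the closed ball
of $(\HH,W_n)$ with center $(1-\theta_n)x$ and radius
$\theta_n\|x\|_{W_n}$. Factoring its right-hand side, we also see that,
if $x\neq0$ and $y'$ is the projection of $y$ onto $D_n(x)$ in
$(\HH,W_n)$, then
\begin{equation}
\label{e:dist}
\|y-y'\|_{W_n}\leq\frac{q_n^c(x,y)^-}{2\|x\|_{W_n}}.
\end{equation}

A \emph{$c$-path} is a sequence $(x_n)_{n\in\NN}$ such that
$x_{n+1}\in D_n(x_n)$ for every $n$. Its \emph{energy} is
$\sum_nc_n\|x_{n+1}-x_n\|_{W_n}^2$. Finite $c$-paths $(x_k,\ldots,x_l)$
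are defined likewise. If $\|w\|_{W_n}\leq\|x\|_{W_n}$, a linear operator
of rank at most one that is nonexpansive on $(\HH,W_n)$ maps $x$ to $w$.
Hence the $c$-paths are exactly the sequences of the form
\begin{equation}
\label{e:lin}
x_{n+1}=(1-\theta_n)x_n+\theta_nR_nx_n,\quad
\text{with $R_n$ linear and nonexpansive on $(\HH,W_n)$}.
\end{equation}
Our first lemma relies on extremal norms in the manner of Rota and
Strang \cite{RS}.

\begin{lemma}
\label{l:paths}
The $c$-paths have the following properties:
\begin{enumerate}
\item
\label{l:pathsi}
If every $c$-path is bounded, there exists $K\geq1$ such that, for all
$k\leq l$ and all nonzero vectors $x_k,\ldots,x_l$,
\begin{align}
\|x_l\|&\leq K\|x_k\|+\frac{K}{2a}\sum_{n=k}^{l-1}
\frac{q_n^c(x_n,x_{n+1})^-}{\|x_n\|},\label{e:R1}\\
\log\frac{\|x_l\|}{\|x_k\|}&\leq\log K+\frac{K}{2a}\sum_{n=k}^{l-1}
\frac{q_n^c(x_n,x_{n+1})^-}{\|x_n\|^2}.\label{e:R2}
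\end{align}
\item
\label{l:pathsii}
If some $c$-path is unbounded, there is an unbounded $c$-path with
$\varliminf\|x_n\|=0$.
\item
\label{l:pathsiii}
If every $c$-path is bounded and has finite energy, there exists
$\varepsilon\in\zeroun$ such that every $(1-\varepsilon)c$-path is
bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\tau\in\{0,1\}$ and define $p_n\colon\HH\to[0,\pinf]$ by
\begin{equation}
\label{e:p}
p_n(x)^2=\sup\Big(\|x_N\|^2
+\tau\sum_{j=n}^{N-1}c_j\|x_{j+1}-x_j\|_{W_j}^2\Big),
\end{equation}
where the supremum is over $N\geq n$ and the finite $c$-paths
$(x_n,\ldots,x_N)$ with $x_n=x$. By \eqref{e:lin}, $p_n$ is a supremum
of seminorms. Moreover $p_n\geq\|\cdot\|$ and
\begin{equation}
\label{e:diss}
(\forall y\in D_n(x))\quad
p_{n+1}(y)^2+\tau c_n\|y-x\|_{W_n}^2\leq p_n(x)^2.
\end{equation}
Taking $y=x$ gives $p_{n+1}\leq p_n$. We claim that one of the following
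holds:
\begin{itemize}
\item[(A)] There exists $K\geq1$ such that $p_n\leq K\|\cdot\|$ for
every $n$.
\item[(B)] For every $n$ and every $x\neq0$, the expression in
\eqref{e:p} takes arbitrarily large values on finite $c$-paths with
$x_n=x$ and $x_N\neq0$.
\end{itemize}
Suppose that (A) fails, so that $p_0$ is unbounded on the unit ball. For
$y\in D_n(x)$ we have $a\|y\|^2+c_n\|y-x\|_{W_n}^2\leq b\|x\|^2$. Hence,
if $p_{n+1}$ is bounded on the unit ball, so is $p_n$. It follows that
every $p_n$ is unbounded on the unit ball and therefore, by
subadditivity and homogeneity, on every ball of positive radius. By
\eqref{e:diss}, $p_n(x)=\pinf$ whenever $x\neq0$. A path that reaches
$0$ stays there, and the step from its last nonzero point $x_j$ has
energy at most $b\|x_j\|^2$. Stopping at $x_j$ thus divides the
expression in \eqref{e:p} by at most $\max\{1,b\}$. This proves (B).

In case (B), concatenation of finite paths produces a $c$-path that is
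unbounded or, if $\tau=1$, is unbounded or has infinite energy.

\ref{l:pathsi}: Take $\tau=0$. Then (A) holds. For $x\neq0$ and
$y\in\HH$, \eqref{e:dist} and \eqref{e:diss} give
\[
p_{n+1}(y)\leq p_n(x)+\frac{Kq_n^c(x,y)^-}{2a\|x\|}
\leq p_n(x)\exp\Big(\frac{Kq_n^c(x,y)^-}{2a\|x\|^2}\Big).
\]
Iterating these two bounds yields \eqref{e:R1} and \eqref{e:R2}.

\ref{l:pathsii}: Take $\tau=0$. Then (A) fails, so (B) holds. Along a
$c$-path, $\|x_{n+1}\|\leq(1+\theta_n\sqrt{b/a})\|x_n\|$, and therefore
$\sum_n\theta_n=\pinf$. It suffices to alternate the finite paths given
by (B) with long runs of the steps $x_{n+1}=(1-\theta_n)x_n$.

\ref{l:pathsiii}: Take $\tau=1$. Then (A) holds. Set
$\varepsilon=\min\{1,a/K^2\}/4$ and suppose that
$q_n^{(1-\varepsilon)c}(x,y)\geq0$. It is enough to show that
$p_{n+1}(y)\leq p_n(x)$. If $x=0$, then $y=0$. Otherwise set
$d=\|y-x\|_{W_n}$. Then $q_n^c(x,y)^-\leq\varepsilon c_nd^2$. Also
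$(1-\varepsilon)c_nd^2\leq\|x\|_{W_n}^2-\|y\|_{W_n}^2\leq2d\|x\|_{W_n}$,
so $c_nd\leq4\|x\|_{W_n}$. With $y'$ as in \eqref{e:dist},
\[
\|y-y'\|_{W_n}\leq\frac{\varepsilon c_nd^2}{2\|x\|_{W_n}}\leq\frac d2,
\]
and hence $\|y'-x\|_{W_n}\geq d/2$. Since $\|y\|_{W_n}$ and
$\|y'\|_{W_n}$ are at most $\|x\|_{W_n}$, (A) and \eqref{e:diss} give
\[
p_{n+1}(y)^2\leq p_{n+1}(y')^2+\frac{2K^2}{a}\|x\|_{W_n}\|y-y'\|_{W_n}
\leq p_n(x)^2-\Big(\frac14-\frac{\varepsilon K^2}{a}\Big)c_nd^2
\leq p_n(x)^2.\qedhere
\]
\end{proof}

The norms $p_n$ need not be Hilbertian. To reach a quadratic inequality,
we shall replace Gaussian vectors by bounded ones. Truncation is a
classical device in proofs of Grothendieck's inequality
\cite[Chapter~1]{DJT}. Here we need a version that preserves covariances
exactly and increments approximately. We write $\hs{\cdot}$ for the
Hilbert--Schmidt norm.

\begin{lemma}
\label{l:gauss}
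For every $\delta\in\zeroun$, there exists $M>0$ with the following
property. Let $E$ and $F$ be Euclidean spaces and let $\xi$ be a
standard Gaussian vector in $E$. To every linear $X\colon E\to F$ with
$\hs{X}\leq1$ one can assign a random vector $\Psi(X)$ in $F$ so that,
for all such $X$ and $Y$,
\begin{gather*}
\|\Psi(X)\|\leq M,\qquad\EE\big(\Psi(X)\otimes\Psi(X)\big)=XX^*,\\
\|\Psi(X)-\Psi(Y)-(X-Y)\xi\|_{L^4}\leq\delta\hs{X-Y}.
\end{gather*}
\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants. For every linear $Z\colon E\to F$,
diagonalizing $Z^*Z$ and using Minkowski's inequality give
$\|Z\xi\|_{L^4}\leq2\hs{Z}$ and $\|Z\xi\|_{L^8}\leq C\hs{Z}$. Let
$r\geq8$ and set
\[
\chi_X=\frac{r}{\max\{r,\|X\xi\|\}}\quad\text{and}\quad
G_X=\EE(\chi_X^2\,\xi\otimes\xi).
\]
Then $\chi_0=1$, $G_0=\Id$, and $|\chi_X-\chi_Y|\leq\|(X-Y)\xi\|/r$. For
a unit vector $v\in E$,
\[
|\scal{(G_X-G_Y)v}{v}|
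\leq\frac2r\EE\big(\|(X-Y)\xi\|\scal{\xi}{v}^2\big)
\leq\frac{2\sqrt3}{r}\hs{X-Y}.
\]
In particular $\|G_X-\Id\|\leq1/2$. By the binomial series,
$L_X=G_X^{-1/2}$ satisfies $\|L_X\|\leq\sqrt2$ and
$\|L_X-L_Y\|\leq C\hs{X-Y}/r$. Define $\Psi(X)=\chi_XXL_X\xi$. Then
$\EE(\Psi(X)\otimes\Psi(X))=XL_XG_XL_XX^*=XX^*$.

In an orthonormal eigenbasis of $X^*X$, the variable $\chi_X$ is an even
function of each coordinate of $\xi$. Thus $G_X$ and $L_X$ are diagonal
in this basis. It follows that $\|XL_X\xi\|\leq\sqrt2\|X\xi\|$, and so
$\|\Psi(X)\|\leq\sqrt2\,r$. Finally, $\Psi(X)-\Psi(Y)-(X-Y)\xi$ equals
\[
(\chi_X-\chi_Y)XL_X\xi+(\chi_Y-1)(XL_X-YL_Y)\xi
+\big((X-Y)(L_X-\Id)+Y(L_X-L_Y)\big)\xi.
\]
By the above estimates and the Cauchy--Schwarz inequality, each of the
three terms has $L^4$ norm at most $C\hs{X-Y}/r$. It remains to take $r$
large and $M=\sqrt2\,r$.
\end{proof}

\begin{proposition}
\label{p:inf}
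Suppose that $\HH$ is infinite-dimensional and that every $c$-path is
bounded. Then, for every $\kappa>1$, there is a scaling
$(s_n)_{n\in\NN}$ such that $(s_nW_n)_{n\in\NN}$ satisfies
$\HA(\kappa c)$.
\end{proposition}

\begin{proof}
Write $\kappa=1+3\varepsilon$, set $\rho=b/a$, and take $K$ from
Lemma~\ref{l:paths}\ref{l:pathsi}. Fix $N\geq1$ and a finite-dimensional
subspace $F$ of $\HH$. Choose a unit vector $e$ orthogonal to $F$ and to
$W_0(F),\ldots,W_{N-1}(F)$, and set $s_n=\|e\|_{W_n}^{-2}\in[1/b,1/a]$.

\emph{Step 1: a deterministic estimate.} Let $y_0,\ldots,y_N$ be in $F$
and set $\sigma_n=s_nq_n^c(y_n,y_{n+1})$. We show that
\begin{equation}
\label{e:res}
\sum_{n<N}\sigma_n\leq16K^2\max_{n\leq N}\|y_n\|^2
+2K^2\Big(\rho\sum_{n<N}c_n\sigma_n^2\Big)^{1/2}.
\end{equation}
The idea is to store the amounts $\sigma_n$ in the direction $e$. Choose
$0\leq k\leq l\leq N$ so that $\Sigma=\sum_{n=k}^{l-1}\sigma_n$ is
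maximal. We may assume that $\Sigma>0$. By maximality,
$\sum_{j=k}^{n-1}\sigma_j\geq0$ for $k\leq n\leq l$. For these $n$, set
\[
r_n=\Big(\frac{\Sigma}{4K^2}+\sum_{j=k}^{n-1}\sigma_j\Big)^{1/2}
\quad\text{and}\quad x_n=r_ne+y_n.
\]
Then $\|x_n\|\geq r_n\geq r_k=\sqrt\Sigma/(2K)$ and
$\|x_l\|\geq\sqrt\Sigma$. By the choice of $e$, for $k\leq n<l$,
\[
s_nq_n^c(x_n,x_{n+1})=r_n^2-r_{n+1}^2-c_n(r_{n+1}-r_n)^2+\sigma_n
=-\frac{c_n\sigma_n^2}{(r_n+r_{n+1})^2}
\geq-\frac{K^2c_n\sigma_n^2}{\Sigma}.
\]
Hence \eqref{e:R1} yields
\[
\sqrt\Sigma\leq\frac{\sqrt\Sigma}{2}+K\|y_k\|
+\frac{\rho K^4}{\Sigma^{3/2}}\sum_{n<N}c_n\sigma_n^2.
\]
One of the last two terms is at least $\sqrt\Sigma/4$, and in either
case \eqref{e:res} follows.

\emph{Step 2: a Gaussian estimate.} We show that there is a constant
$\Gamma$, depending only on $K$, $\rho$, and $\varepsilon$, such that
\begin{equation}
\label{e:mixed}
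\EE\sum_{n<N}s_nq_n^{(1+2\varepsilon)c}(g_n,g_{n+1})\leq\Gamma
\end{equation}
for every centered Gaussian vector $(g_0,\ldots,g_N)$ in $F^{N+1}$,
possibly degenerate, that satisfies
\begin{equation}
\label{e:cons}
\EE\|g_n\|^2\leq1\quad(n\leq N)\qquad\text{and}\qquad
c_n^2\,\EE\|g_{n+1}-g_n\|^2\leq1\quad(n<N).
\end{equation}
Write $g_n=X_n\xi$ with $\xi$ standard Gaussian, and set
\[
h_n=\hs{X_{n+1}-X_n}\quad\text{and}\quad
\Lambda=\sum_{n<N}s_nc_n\EE\|g_{n+1}-g_n\|_{W_n}^2.
\]
Then $\hs{X_n}\leq1$, $c_nh_n\leq1$, and
$\sum_{n<N}c_nh_n^2\leq\rho\Lambda$. Choose $\delta\in\zeroun$ with
$(1+\delta\sqrt\rho)^2\leq1+\varepsilon$, take $M$ and $\Psi$ from
Lemma~\ref{l:gauss}, and set $y_n=\Psi(X_n)$. Every quadratic form has
the same expectation at $y_n$ as at $g_n$. Since
$ah_n^2\leq\EE\|g_{n+1}-g_n\|_{W_n}^2$, the triangle inequality in $L^2$
gives
$\EE\|y_{n+1}-y_n\|_{W_n}^2\leq(1+\varepsilon)\EE\|g_{n+1}-g_n\|_{W_n}^2$.
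Thus, with $\sigma_n$ as in Step~1,
\begin{equation}
\label{e:comp}
\EE\sum_{n<N}s_nq_n^{(1+2\varepsilon)c}(g_n,g_{n+1})
\leq\EE\sum_{n<N}\sigma_n-\varepsilon\Lambda.
\end{equation}
Furthermore, $\|y_{n+1}-y_n\|_{L^4}\leq3h_n$ and
$|\sigma_n|\leq\rho(2M\|y_{n+1}-y_n\|+c_n\|y_{n+1}-y_n\|^2)$, so that
\[
\|\sigma_n\|_{L^2}\leq\rho(6Mh_n+9c_nh_n^2)\leq\rho(6M+9)h_n.
\]
Taking expectations in \eqref{e:res} and using Jensen's inequality, we
bound the right-hand side of \eqref{e:comp} by
$16K^2M^2+2K^2\rho^2(6M+9)\sqrt\Lambda-\varepsilon\Lambda$. Let $\Gamma$
be the maximum of this expression over $\Lambda\geq0$.

\emph{Step 3: duality.} The left-hand sides in \eqref{e:mixed} and
\eqref{e:cons} are linear in the covariance $Z$ of $(g_0,\ldots,g_N)$,
which ranges over the convex cone of positive semidefinite operators on
$F^{N+1}$. The constraints \eqref{e:cons} hold strictly at $Z=0$. By the
Lagrange multiplier theorem under Slater's condition
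\cite[Theorem~28.2]{Rock}, there are numbers $\eta_n\geq0$ and
$\nu_n\geq0$ such that, for every $Z$ in this cone,
\[
\EE\sum_{n<N}s_nq_n^{(1+2\varepsilon)c}(g_n,g_{n+1})
+\sum_{n\leq N}\eta_n\big(1-\EE\|g_n\|^2\big)
+\sum_{n<N}\nu_n\big(1-c_n^2\EE\|g_{n+1}-g_n\|^2\big)\leq\Gamma.
\]
Extend both families by zeros. The choice $Z=0$ gives
$\sum_n(\eta_n+\nu_n)\leq\Gamma$. Taking $Z=t\,u\otimes u$ and letting
$t\to\pinf$, we obtain
\begin{equation}
\label{e:dual}
\sum_{n\in\NN}s_nq_n^{(1+2\varepsilon)c}(u_n,u_{n+1})
\leq\sum_{n\in\NN}\eta_n\|u_n\|^2
+\sum_{n\in\NN}\nu_nc_n^2\|u_{n+1}-u_n\|^2
\end{equation}
for every sequence $(u_n)_{n\in\NN}$ in $F$ that vanishes for $n\geq N$.

\emph{Step 4: conclusion.} The set of sequences
$(s_n,\eta_n,\nu_n)_{n\in\NN}$ in $[1/b,1/a]\times[0,\Gamma]^2$ with
$\sum_n(\eta_n+\nu_n)\leq\Gamma$ is compact in the product topology. For
each finitely supported $u$, \eqref{e:dual} defines a closed subset of
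it. As $N$ and $F$ were arbitrary, these subsets have the finite
intersection property. So a single such sequence satisfies
\eqref{e:dual} for every finitely supported $u$ in $\HH$. Since
$\rho s_nW_n\succcurlyeq\Id$, $(s_nW_n)_{n\in\NN}$ satisfies
$\HA(\widetilde c)$ with
$\widetilde c_n=(1+2\varepsilon)c_n+\rho\nu_nc_n^2$. If
$\widetilde c_n>\kappa c_n$, then $1/c_n<\rho\nu_n/\varepsilon$.
Lemma~\ref{l:pert}\ref{l:perti} therefore gives $\HA(\kappa c)$.
\end{proof}

In finite dimension there is no spare direction $e$, and we average over
rotations instead.

\begin{proposition}
\label{p:fin}
Suppose that $\HH$ is finite-dimensional and that every $c$-path is
bounded. Let $e$ be a unit vector and set $s_n=\|e\|_{W_n}^{-2}$. Then
there exists $(V_n)_{n\in\NN}$ in $\SL$ such that
\begin{equation}
\label{e:fin}
\sum_{n\in\NN}\Big(\|V_{n+1}-V_n\|+\frac{\|s_nW_n-V_n\|^2}{c_n}\Big)
<\pinf.
\end{equation}
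\end{proposition}

\begin{proof}
Let $\mathcal V$ be the vector space of scalar sequences
$(\beta_n+\gamma_n)_{n\in\NN}$ with
$\sum_n(|\beta_{n+1}-\beta_n|+|\gamma_n|^2/c_n)<\pinf$. It is stable
under termwise application of Lipschitz functions. By polarization, it
suffices to show that $(s_n\|v\|_{W_n}^2)_{n\in\NN}\in\mathcal V$ for
every unit vector $v$. This is trivial if $\dim\HH=1$. Otherwise, $v$
lies on a circle $v(\omega)=(\cos\omega)e+(\sin\omega)e'$, where $e'$ is
a unit vector orthogonal to $e$. Diagonalizing $\|\cdot\|_{W_n}^2$ on the
plane of this circle, we can write
\begin{equation}
\label{e:zeta}
\|v(\omega)\|_{W_n}=w_n|1+\zeta_n\mathrm e^{2\mathrm i\omega}|,
\quad\text{where}\quad w_n>0,\quad\zeta_n\in\mathbb C,\quad
|\zeta_n|\leq\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\end{equation}
Set $\ell_n(\omega)=\log\|v(\omega)\|_{W_n}$. Below, $C$ denotes
constants that depend only on $a$, $b$, and the constant $K$ of
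Lemma~\ref{l:paths}\ref{l:pathsi}.

Given angles $\omega_0,\ldots,\omega_N$, set $x_n=r_nv(\omega_n)$, where
$r_0=1$ and $r_{n+1}>0$ is determined by
$\|x_{n+1}\|_{W_n}=\|x_n\|_{W_n}$. The map
$\omega\mapsto v(\omega)/\|v(\omega)\|_{W_n}$ is $\sqrt{b/a}$-Lipschitz
into $(\HH,W_n)$. Hence
$q_n^c(x_n,x_{n+1})^-\leq Cc_n\|x_n\|^2(\omega_{n+1}-\omega_n)^2$.
Moreover $\log(r_{n+1}/r_n)=\ell_n(\omega_n)-\ell_n(\omega_{n+1})$.
Applying \eqref{e:R2} after shifting all the angles by
$\psi\in\mathbb R$, we get
\[
G(\psi):=\sum_{n<N}\big(\ell_n(\omega_n+\psi)
-\ell_n(\omega_{n+1}+\psi)\big)
\leq\Lambda:=C\Big(1+\sum_{n<N}c_n(\omega_{n+1}-\omega_n)^2\Big).
\]
The $\pi$-periodic function $\Lambda-G$ is nonnegative with mean
$\Lambda$, so its Fourier coefficients have modulus at most $\Lambda$.
Expanding the logarithm in \eqref{e:zeta} gives
$\pi^{-1}\int_0^\pi\ell_n(\omega+\psi)\mathrm e^{-2\mathrm i\psi}d\psi
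=\zeta_n\mathrm e^{2\mathrm i\omega}/2$. Therefore
\[
\Big|\sum_{n<N}\zeta_n\big(\mathrm e^{2\mathrm i\omega_{n+1}}
-\mathrm e^{2\mathrm i\omega_n}\big)\Big|\leq2\Lambda.
\]
The same holds for the angles $-\omega_n$, whence
$|\sum_{n<N}\zeta_n(\sin2\omega_{n+1}-\sin2\omega_n)|\leq2\Lambda$.
Taking $\omega_n=(\arcsin t_n)/2$ with $|t_n|\leq1/2$ and then using
homogeneity, we find that every finitely supported real sequence $t$
satisfies
\[
\Big|\sum_{n\in\NN}\zeta_n(t_{n+1}-t_n)\Big|
\leq C\Big(\sup_{n\in\NN}|t_n|
+\Big(\sum_{n\in\NN}c_n(t_{n+1}-t_n)^2\Big)^{1/2}\Big).
\]
Identify $t$ with $(t,(\sqrt{c_n}(t_{n+1}-t_n))_{n\in\NN})$ in the
product of the space of null sequences and $\ell^2$. The Hahn--Banach
theorem, applied to the real and imaginary parts, provides complex
sequences with $\sum_n(|\nu_n|+|\gamma_n|^2/c_n)<\pinf$ and
\[
\sum_{n\in\NN}(\zeta_n-\gamma_n)(t_{n+1}-t_n)=\sum_{n\in\NN}\nu_nt_n
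\]
for all such $t$. Setting $\beta_n=\zeta_n-\gamma_n$, we get
$\beta_n-\beta_{n+1}=\nu_{n+1}$. Thus
$(\zeta_n)_{n\in\NN}\in\mathcal V$. Finally,
$s_n\|v(\omega)\|_{W_n}^2=f(\zeta_n)$, where
$f(\zeta)=|1+\zeta\mathrm e^{2\mathrm i\omega}|^2/|1+\zeta|^2$. The
restriction of $f$ to the disc in \eqref{e:zeta} has a Lipschitz
extension to $\mathbb C$, and the result follows.
\end{proof}

We can now state the converse of Theorem~\ref{t:1}.

\begin{theorem}
\label{t:2}
Let $(U_n)_{n\in\NN}$ be a metric sequence. For $n\in\NN$, let
$\phi_n\in\zeroun$, let $\lambda_n\in\left]0,1/\phi_n\right[$, set
$W_n=U_n^{-1}$, and define $c_n$ by \eqref{e:c}. Then the following are
equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item
\label{t:2a}
There exist $\kappa\in\left[0,1\right[$ and a scaling $(s_n)_{n\in\NN}$
such that $(s_nW_n)_{n\in\NN}$ satisfies $\HA(\kappa c)$.
\item
\label{t:2b}
All the conclusions of Theorem~\ref{t:1} hold for every choice of $m$,
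$x_0$, $(\alpha_{i,n})$, $(T_{i,n})$, and $(e_{i,n})$ as in that
theorem, subject to \eqref{e:data}.
\item
\label{t:2c}
Conclusions \ref{t:1i} and \ref{t:1iv} of Theorem~\ref{t:1} hold
whenever $m=1$, the errors vanish, and each $T_n$ is linear and
$\phi_n$-averaged on $(\HH,W_n)$.
\end{enumerate}
If $\HH$ is finite-dimensional, they are also equivalent to:
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item
\label{t:2d}
There exist a scaling $(s_n)_{n\in\NN}$ and a sequence $(V_n)_{n\in\NN}$
in $\SL$ that satisfy \eqref{e:fin}.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:2a}$\Rightarrow$\ref{t:2b}: Apply Theorem~\ref{t:1} to
$(U_n/s_n)_{n\in\NN}$. The rescaling affects neither averagedness nor
the convergence of any series in the statement.

\ref{t:2b}$\Rightarrow$\ref{t:2c}: For linear operators $0\in S$, so
\eqref{e:data} holds.

\ref{t:2c}$\Rightarrow$\ref{t:2a}: Here $\theta_n=\lambda_n\phi_n$. By
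\eqref{e:lin}, every $c$-path is generated by the linear
$\phi_n$-averaged operators $T_n=(1-\phi_n)\Id+\phi_nR_n$. Since
$0\in S$, conclusion \ref{t:1iv} and
Lemma~\ref{l:paths}\ref{l:pathsii} show that every $c$-path is bounded.
Conclusion \ref{t:1i} says that its energy is finite.

If $\dim\HH=\pinf$, take $\varepsilon$ from
Lemma~\ref{l:paths}\ref{l:pathsiii} and apply Proposition~\ref{p:inf} to
$(1-\varepsilon)c$ with the factor $1+\varepsilon$. This gives
\ref{t:2a} with $\kappa=1-\varepsilon^2$. If $\dim\HH<\pinf$,
Proposition~\ref{p:fin} gives \ref{t:2d}, and \ref{t:2d} implies
\ref{t:2a} by Lemma~\ref{l:pert}\ref{l:pertii}.
\end{proof}

\begin{remark}
In view of Lemma~\ref{l:storage}, Theorem~\ref{t:2} says that quadratic
Lyapunov functions suffice whenever \ref{t:2b} holds. Results of this
kind are known in robust control as lossless S-procedures; see
\cite{MT}, where shift invariance is the key assumption. No such
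invariance is assumed here.
\end{remark}

By \ref{t:2d}, in finite dimension the admissible metrics do not change
when $c$ is multiplied by a positive constant. The next example shows
that the situation is different in infinite dimension.

\begin{example}
\label{ex:1}
Let $(f_k)_{k\in\NN}$ be an orthonormal basis of $\HH$ and define
$W_n=U_n^{-1}$ by
\[
W_nf_k=\begin{cases}
f_k,&\text{if }k<n;\\ 3f_k,&\text{if }k=n;\\ 2f_k,&\text{if }k>n.
\end{cases}
\]
These metrics have the following properties:
\begin{enumerate}
\item
\label{ex:i}
Theorem~\ref{t:1} applies whenever $\sup_n\lambda_n\phi_n<3/5$.
\item
\label{ex:ii}
If $\lambda_n\phi_n\geq3/5$ for every $n$, then statements
\ref{t:2a}--\ref{t:2c} of Theorem~\ref{t:2} fail.
\item
\label{ex:iii}
There is no scaling $(s_n)_{n\in\NN}$ and no metric sequence
$(\widetilde U_n)_{n\in\NN}$ satisfying \eqref{e:old} such that
$\|s_nW_n-\widetilde U_n^{-1}\|\to0$.
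\end{enumerate}
\end{example}

\begin{proof}
\ref{ex:i}: Write $u_{n,k}=\scal{u_n}{f_k}$. The left-hand side of
\eqref{e:H} is
\[
\sum_{n\in\NN}(u_{n+1,n+1}^2-2u_{n+1,n}^2)
\leq\sum_{n\in\NN}(u_{n,n}^2-2u_{n+1,n}^2)
\leq2\sum_{n\in\NN}(u_{n+1,n}-u_{n,n})^2
\leq\frac23\sum_{n\in\NN}\|u_{n+1}-u_n\|_{W_n}^2.
\]
So $\HA(2/3)$ holds, while $\inf_nc_n>2/3$.

\ref{ex:ii}: Here $c_n\leq2/3$. If \ref{t:2a} held, some
$(s_nW_n)_{n\in\NN}$ would satisfy $\HA(\gamma)$ for a constant
$\gamma<2/3$. Take $(V_n)_{n\in\NN}$ from Lemma~\ref{l:storage} and set
$v=\lim\|f_0\|_{V_n}^2>0$. By \eqref{e:S} with $x=f_0$ and
$y=(1+t)f_0$, every cluster point $s$ of $(s_n)_{n\in\NN}$ satisfies
$(v-s)(2t+t^2)\leq s\gamma t^2$ for all $t\in\mathbb R$. Hence
$s_n\to v$. Now fix an integer $L\geq1$ and let $(t_j)_{j\in\mathbb Z}$
satisfy $t_0=2$ and $t_1=1$, vanish for $j\leq-L$ and $j\geq L+1$, and
be affine on $[-L,0]$ and on $[1,L+1]$. Test $\HA(\gamma)$ on
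$u_n=t_{n-k}f_k$ and let $k\to\pinf$. We obtain
$2v\leq\gamma v(3+9/L)$, which is false for large $L$.

\ref{ex:iii}: Otherwise
$(1+\eta_n)\widetilde U_n^{-1}\succcurlyeq\widetilde U_{n+1}^{-1}$.
Evaluating at $f_0$ and using Lemma~\ref{l:seq} shows that $s_n\to s>0$.
Evaluating at $f_{n+1}$ then gives $2s\geq3s$, a contradiction.
\end{proof}

\begin{remark}
For firmly nonexpansive operators, that is, $\phi_n\equiv1/2$, the
critical relaxation in Example~\ref{ex:1} is $6/5$, so unrelaxed
iterations are covered. When $\lambda_n\phi_n\equiv3/5$, the metrics
satisfy $\HA(c)$ and yet \ref{t:2b} fails. Thus $\kappa=1$ cannot be
allowed in Theorem~\ref{t:1}.
\end{remark}

\section{Application to the forward-backward algorithm}
\label{s:5}

We use the terminology of \cite{BC}. In particular,
$J_A=(\Id+A)^{-1}$, $\zer A=A^{-1}0$, and $B$ is $\beta$-cocoercive if
$\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x$ and $y$.

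\begin{proposition}
\label{p:fb}
Let $A\colon\HH\to2^{\HH}$ be maximally monotone, let $\beta\in\RPP$,
and let $B\colon\HH\to\HH$ be $\beta$-cocoercive, with
$\zer(A+B)\neq\varnothing$. Let $(U_n)_{n\in\NN}$ be a metric sequence,
let $(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ be absolutely summable in
$\HH$, let $x_0\in\HH$, and let $\varepsilon\in\zeroun$. For $n\in\NN$,
take
\[
\gamma_n\in\Big[\varepsilon,\frac{2\beta}{(1+\varepsilon)\|U_n\|}\Big],
\qquad\phi_n=\frac{2\beta}{4\beta-\gamma_n\|U_n\|},\qquad
\lambda_n\in\Big[\varepsilon,\varepsilon+\frac{1-\varepsilon}{\phi_n}\Big],
\]
and iterate
\[
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nU_nA}
\big(x_n-\gamma_nU_n(Bx_n+b_n)\big)+a_n-x_n\Big).
\]
Suppose that condition \ref{t:2a} of Theorem~\ref{t:2} is satisfied and
set $p_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nBx_n)$. Then:
\begin{enumerate}
\item
\label{p:fbi}
$\sum_{n\in\NN}\|p_n-x_n\|^2<\pinf$.
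\item
\label{p:fbii}
$\sum_{n\in\NN}\|Bx_n-Bx\|^2<\pinf$ for every $x\in\zer(A+B)$.
\item
\label{p:fbiii}
$(x_n)_{n\in\NN}$ has a weak limit, which is a zero of $A+B$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $(\HH,U_n^{-1})$, the operator $T_{1,n}=J_{\gamma_nU_nA}$ is
$1/2$-averaged, $T_{2,n}=\Id-\gamma_nU_nB$ is $\alpha_{2,n}$-averaged
with $\alpha_{2,n}=\gamma_n\|U_n\|/(2\beta)$, and $T_{1,n}T_{2,n}$ is
$\phi_n$-averaged with fixed point set $\zer(A+B)$; see
\cite[Section~4]{G} and \cite[Proposition~4.44]{BC}. Since
$1/\phi_n=2-\alpha_{2,n}$ and $\alpha_{2,n}\leq1/(1+\varepsilon)$,
\begin{equation}
\label{e:par}
\varepsilon\leq\lambda_n\leq2,\qquad
\frac1{\phi_n}-\lambda_n\geq\frac{\varepsilon^2}{1+\varepsilon},\qquad
\frac{1-\alpha_{2,n}}{\alpha_{2,n}}\geq\varepsilon.
\end{equation}
The errors $e_{1,n}=a_n$ and $e_{2,n}=-\gamma_nU_nb_n$ satisfy
\eqref{e:data}. By Theorem~\ref{t:2}, the conclusions of
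Theorem~\ref{t:1} hold.

\ref{p:fbi}: Use Theorem~\ref{t:1}\ref{t:1i} and \eqref{e:par}.

\ref{p:fbii}: Use Theorem~\ref{t:1}\ref{t:1ii} with $i=2$,
\eqref{e:par}, and $\Id-T_{2,n}=\gamma_nU_nB$.

\ref{p:fbiii}: The vector
$w_n=\gamma_n^{-1}U_n^{-1}(x_n-p_n)+Bp_n-Bx_n$ belongs to $(A+B)p_n$. By
\ref{p:fbi} and the Lipschitz continuity of $B$, $p_n-x_n\to0$ and
$w_n\to0$. The operator $A+B$ is maximally monotone, so its graph is
sequentially closed in the weak$\times$strong topology
\cite[Corollary~25.5 and Proposition~20.38]{BC}. Thus every weak
sequential cluster point of $(x_n)_{n\in\NN}$ is a zero of $A+B$, and
Theorem~\ref{t:1}\ref{t:1iii} applies.
\end{proof}

\begin{remark}
With $\kappa=0$ and $s_n\equiv1$, Proposition~\ref{p:fb} gives the weak
convergence result for the forward-backward algorithm in
\cite[Section~4]{G}, which builds on \cite{CV14,CY}. The necessity in
Theorem~\ref{t:2} concerns arbitrary sequences of averaged operators, as
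in \cite[Theorem~1]{G}. We do not claim that condition \ref{t:2a} is
necessary for the particular operators of Proposition~\ref{p:fb}.
\end{remark}

\end{document}
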